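# The trust region affine scaling algorithm for linearly constrained concave programs without nondegeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the trust region affine scaling algorithm of Monteiro and Wang on an arbitrary, possibly degenerate, polyhedron. We assume an interior starting point with a bounded level set, and bounded model Hessians. If the objective is pseudoconcave or pseudoconvex and each model Hessian is semidefinite, then every accumulation point is stationary. If the objective is concave and of class $C^2$ and exact Hessians are used, then every accumulation point also satisfies the second order necessary condition. If, in addition, the objective is of class $C^4$ or its Hessian has a constant null space, then the iterates converge R-linearly to a strictly complementary stationary point. In the constant null space case, which includes every concave quadratic objective, the limit is a local minimizer.

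*Keywords:* Affine scaling algorithm; Trust region method; Concave minimization; Degeneracy; Strict complementarity

## 1. Introduction

The affine scaling (AS) algorithm goes back to Dikin [7], and degeneracy has been the main obstacle in its convergence theory. For linear programming this obstacle was overcome by Tseng and Luo [17], Tsuchiya [18] and Tsuchiya and Muramatsu [19]. Monteiro and Tsuchiya [11] treated degenerate convex quadratic programs (QP) with any fixed ellipsoid radius less than one. Sun [14] obtained approximate optimality for a class of degenerate convex programs by using short steps.

Less is known without convexity. The results of Ye [21] and Bonnans and Bouhtou [3] for nonconvex QP require nondegeneracy. Tseng [15] proved linear convergence of the objective values for nonconvex QP. For box constraints and a class of Hessians containing the negative semidefinite ones, he also proved convergence to a point satisfying first and weak second order conditions.

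For nonquadratic objectives, Gonzaga and Carlos [10] analyzed a first order AS method on nondegenerate convex programs. Monteiro and Wang [12] studied the trust region AS algorithm considered here and proved two main theorems, both under primal nondegeneracy. Their Theorem 3.14 says that all accumulation points are stationary if the objective is convex or concave and the model Hessians are bounded and semidefinite with a fixed sign. Their Theorem 4.13 assumes in addition that exact Hessians are used and that the null space of the Hessian is constant on the feasible set. It gives convergence to a point satisfying the first and second order necessary conditions.

Related methods were studied by Bonnans and Pola [4], Tseng, Bomze and Schachinger [16] and Bomze et al. [2], again under nondegeneracy conditions. Recent work concerns mirror descent, a different iteration built on the same kind of geometry. De Marchi, Malitsky and Taylor [6] treat the logarithmic barrier with convex objectives. Chen, Fan and So [5] treat nonconvex subanalytic objectives for kernels with closed domain, and show that their key inequality fails for the logarithmic kernel. We know of no stationarity result for the AS algorithm on general degenerate concave programs.

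In this paper we leave the algorithm of [12] unchanged, allow any maximal radius $\bar\beta<1$, and make no nondegeneracy assumption. Given a bounded level set and bounded model Hessians, we prove the following.

1. If $f$ is $C^1$ and pseudoconcave or pseudoconvex, and each model Hessian is semidefinite, then every accumulation point is stationary (Theorem 3.7). For an arbitrary $C^1$ function, the limit is stationary whenever the iterates converge (Theorem 3.6).
2. If $f$ is concave and $C^2$ and exact Hessians are used, then every accumulation point satisfies the second order necessary condition (Theorem 4.4). The null space condition is not needed.
3. If, in the setting of item 2, $f$ is $C^4$ or satisfies the null space condition, then the iterates converge R-linearly and the limit is strictly complementary (Theorems 4.7 and 4.8). The same holds for every concave $C^2$ function when the model Hessians are zero.
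4. If, in the setting of item 2, the null space condition holds, then the limit is a local minimizer (Theorem 4.9).

Thus nondegeneracy can be deleted from both theorems of [12]. In the concave case the null space condition can be replaced by smoothness, and strict complementarity is obtained as a conclusion. We do not settle whether the iterates converge, with exact Hessians, for every concave function that is only $C^2$ or $C^3$.

Our analysis borrows the bounds of Dikin [8] and of Tseng and Luo [17], Tsuchiya's local Karmarkar potential [18] (see also [11,19]), and the Bregman function used for continuous trajectories in [1]. That the gradient should be constant on the limit set is suggested by the nondegenerate analysis in [10,12]. We add three ingredients. The Tseng–Luo bound is used to show that the linearization of $f$ at an accumulation point is a local Lyapunov function. The local potentials are combined into a single potential that tolerates perturbations of the cost. Finally, an energy inequality shows that, under the hypotheses of item 3, the scaled steps differ from linear programming steps by a summable amount.

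Section 2 describes the algorithm. Section 3 proves item 1, and Section 4 proves items 2–4. Two technical inequalities are proved in Appendices A and B.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the 1-norm and $e$ for the vector of ones. For a vector $x$, we let $X=\operatorname{diag}(x)$ and let $x_J$ be the subvector indexed by $J$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ unless stated otherwise. We put $\varphi(\tau)=-\log(1-\tau)$ for $\tau<1$.

## 2. The algorithm and preliminary results

This section fixes the problem and the standing assumptions, recalls the algorithm, and collects the facts used later. The problem is

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal P\equiv\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $f$ is continuously differentiable on an open convex set $U\supseteq\mathcal P$. Let $\mathcal P^0=\{x\in\mathcal P\mid x>0\}$. At an iterate $x^k\in\mathcal P^0$, the algorithm chooses a symmetric matrix $Q_k$ and solves

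$$\text{minimize } q_k(d)=\nabla f(x^k)^Td+\tfrac12d^TQ_kd\quad\text{subject to } Ad=0,\ \|X_k^{-1}d\|\le\tilde\beta_k.\tag{2}$$

**Algorithm 1** ([12]). Let $\sigma,\bar\beta\in(0,1)$ and $x^0\in\mathcal P^0$, and set $\beta_0=\bar\beta$. For $k=0,1,\dots$:

- (a) Find a global solution $d^k$ of (2) for some $\tilde\beta_k\in[(1-\sigma)\beta_k,\min\{\bar\beta,(1+\sigma)\beta_k\}]$. Put $\pi_k=-q_k(d^k)$ and $r_k=(f(x^k)-f(x^k+d^k))/\pi_k$.
- (b) If $r_k\le\frac14$, take $x^{k+1}=x^k$ and $\beta_{k+1}\in(\frac18\beta_k,\frac12\beta_k]$.
- (c) If $\frac14<r_k<\frac34$, take $x^{k+1}=x^k+d^k$ and $\beta_{k+1}\in[\frac12\beta_k,\beta_k]$.
- (d) If $r_k\ge\frac34$, take $x^{k+1}=x^k+d^k$ and $\beta_{k+1}\in[\beta_k,\min\{2\beta_k,\bar\beta\}]$.

If $\pi_k=0$, then $\nabla f(x^k)\in\operatorname{Range}(A^T)$, the matrix $Q_k$ is positive semidefinite on $\operatorname{Null}(A)$, and the algorithm stops. As in [12], we consider runs with $\pi_k>0$ for all $k$. The set of *successful* iterations is $\mathcal S=\{k\mid r_k>\frac14\}$, and $\Omega$ is the set of accumulation points of $\{x^k\}$.

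The next two assumptions are in force throughout.

**Assumption 1.** $\operatorname{rank}(A)=m$, and $\{x\in\mathcal P\mid f(x)\le f(x^0)\}$ is bounded.

**Assumption 2.** There is $M$ such that $|d^TQ_kd|\le M\|d\|^2$ for all $k$ and all $d\in\operatorname{Null}(A)$.

The algorithm is unchanged if $Q_k$ is replaced by $\Pi Q_k\Pi$, where $\Pi$ is the orthogonal projector onto $\operatorname{Null}(A)$. We always make this replacement, so that $\|Q_k\|\le M$. The following assumptions are used only where cited.

**Assumption 3.** $f$ is pseudoconvex or pseudoconcave on $U$.

**Assumption 4.** Each $Q_k$ is positive or negative semidefinite on $\operatorname{Null}(A)$. The sign may depend on $k$.

Recall that $f$ is pseudoconvex if $\nabla f(x)^T(y-x)\ge0$ implies $f(y)\ge f(x)$, and pseudoconcave if $-f$ is pseudoconvex. Convex and concave functions are special cases.

Global solutions of (2) are characterized [13] by feasibility and the existence of $\mu_k\ge0$ such that

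$$\nabla f(x^k)+Q_kd^k+\mu_kX_k^{-2}d^k\in\operatorname{Range}(A^T),\qquad \mu_k(\|X_k^{-1}d^k\|-\tilde\beta_k)=0,\tag{3}$$

$$h^T(Q_k+\mu_kX_k^{-2})h\ge0\quad\forall h\in\operatorname{Null}(A).\tag{4}$$

A point $\bar x\in\mathcal P$ is *stationary* if there is $(\bar y,\bar s)$ with

$$A^T\bar y+\bar s=\nabla f(\bar x),\qquad \bar s\ge0,\qquad \bar X\bar s=0.\tag{5}$$

Equivalently, $\bar x$ minimizes $\nabla f(\bar x)^Tx$ over $\mathcal P$. It is *strictly complementary* if (5) has a solution with $\bar x+\bar s>0$. The *second order necessary condition* is

$$h^T\nabla^2f(\bar x)h\ge0\quad\forall h\in T(\bar x)\equiv\{h\mid Ah=0,\ h_i=0\text{ whenever }\bar x_i=0\}.\tag{6}$$

The values $f(x^k)$ decrease to a finite limit $f^\infty$, and we put $\Delta_k=f(x^k)-f^\infty$.

**Proposition 2.1.**

(a) *We have $(1-\bar\beta)x^k\le x^{k+1}\le2x^k$, and $\pi_k\le4(\Delta_k-\Delta_{k+1})$ for $k\in\mathcal S$. All points $x^k$ and $x^k+d^k$ lie in a compact convex set $\mathcal C\subseteq\mathcal P$.*

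(b) *Under Assumption 4, $2\pi_k\ge\max\{|(d^k)^TQ_kd^k|,\ \mu_k\|X_k^{-1}d^k\|^2\}$. Moreover, $Q_k(x^{k+1}-x^k)\to0$ and $\nabla f(x^k)^T(x^{k+1}-x^k)\to0$.*

(c) *Suppose there is $\beta^*>0$ such that $r_k\ge\frac34$ for all large $k$ with $\tilde\beta_k\le\beta^*$. Then $\inf_k\tilde\beta_k>0$, and the number of consecutive unsuccessful iterations is bounded.*

**Proof.** Part (a) follows from $\|X_k^{-1}d^k\|\le\bar\beta$, the definition of $\mathcal S$ and Assumption 1.

Multiplying (3) by $d^k$ gives $\pi_k=\frac12(d^k)^TQ_kd^k+\mu_k\|X_k^{-1}d^k\|^2$. This yields the inequality in (b), with the help of (4) if $Q_k$ is negative semidefinite. The limits follow from (a) and $\|Q_kd^k\|^2\le M|(d^k)^TQ_kd^k|$.

In (c), for large $k$ the radius can decrease only if $\beta_k>\beta^*/2$, and then $\beta_{k+1}>\beta^*/16$. So the radii are bounded away from zero. Each unsuccessful iteration at least halves the radius, which gives the last claim. □

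For $x>0$ and $a\in\mathbb R^n$, define the vector $s(x,a)$ and the matrix $D(x)$ by

$$s(x,a)=a-A^T(AX^2A^T)^{-1}AX^2a,\qquad D(x)a=X^2s(x,a).$$

The vector $Xs(x,a)$ is the projection of $Xa$ onto $\operatorname{Null}(AX)$. Hence

$$c^TD(x)a=(Xs(x,c))^T(Xs(x,a)),\qquad h^Ts(x,a)=h^Ta\quad\forall h\in\operatorname{Null}(A).\tag{7}$$

Part (a) of the next lemma is due to Dikin [8] (see [20]). Part (b) is due to Tseng and Luo [17], and is the case $g=0$ of [12, Lemma 4.6].

**Lemma 2.2.** (a) *There is $\chi$ such that $\|s(x,a)\|\le\chi\|a\|$ for all $x>0$ and all $a$.*

(b) *For each $c$ there is $L$ such that $\|D(x)c\|\le L\|Xs(x,c)\|^2$ for all $x>0$.*

Since $D(x)$ is symmetric, (b) implies

$$\big|c^TD(x)a-\|Xs(x,c)\|^2\big|\le L\|a-c\|\,\|Xs(x,c)\|^2\qquad\forall x>0,\ \forall a.\tag{8}$$

So an AS step for any cost near $c$ decreases $c^Tx$, however close $x$ is to the boundary. The steps of Algorithm 1 are AS steps for a modified cost. Indeed, if $\nabla f(x^k)+Q_kd^k\notin\operatorname{Range}(A^T)$, then (3) gives

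$$\mu_k>0,\qquad d^k=-\mu_k^{-1}D(x^k)\big(\nabla f(x^k)+Q_kd^k\big).\tag{9}$$

**Lemma 2.3.** *If $x^k\to\bar x>0$, then $\nabla f(\bar x)\in\operatorname{Range}(A^T)$.*

**Proof.** Otherwise $\alpha_k=\|X_ks(x^k,\nabla f(x^k))\|$ has a positive limit. Evaluate $q_k$ at $-\tau\tilde\beta_kD(x^k)\nabla f(x^k)/\alpha_k$ for a small fixed $\tau>0$. This shows that $\pi_k\ge\alpha\tilde\beta_k$ for some $\alpha>0$ and all large $k$.

By uniform continuity of $\nabla f$ on $\mathcal C$, the error $f(x^k+d^k)-f(x^k)-q_k(d^k)$ is $o(\tilde\beta_k)$ as $\tilde\beta_k\to0$, uniformly in $k$. So Proposition 2.1(c) applies. Then $\mathcal S$ is infinite and $\pi_k$ is bounded away from zero, contradicting Proposition 2.1(a). □

## 3. Global convergence

This section establishes stationarity of the accumulation points. Subsection 3.1 studies AS steps for a convergent sequence of cost vectors, without reference to $f$. Subsection 3.2 applies the result to Algorithm 1.

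### 3.1. Affine scaling with a perturbed cost

Let $c\notin\operatorname{Range}(A^T)$. We call a bounded sequence $\{x^k\}\subseteq\mathcal P^0$ an *AS sequence with limiting cost $c$* if, for all large $k$,

$$x^{k+1}=x^k-t_kD(x^k)c^k,\qquad \|X_k^{-1}(x^{k+1}-x^k)\|\le\bar\beta,\tag{10}$$

where $t_k\ge0$, $\sum t_k=\infty$ and $c^k\to c$. No rate of convergence is required of $c^k$.

Fix such a sequence, and put $s^k=s(x^k,c)$ and $v^k=X_ks^k\ne0$. By (8),

$$\delta_k\equiv c^T(x^k-x^{k+1})=(1+o(1))\,t_k\|v^k\|^2.\tag{11}$$

Hence $c^Tx^k$ eventually decreases to a limit $\nu$. We put $\ell_k=c^Tx^k-\nu$, which is positive for large $k$. Our goal is to show that $\nu$ is the minimum of $c^Tx$ over $\mathcal P$. The first lemma is a variant of [12, Lemma 4.9].

**Lemma 3.1.** *For all large $k$, $\ell_k\le2n\|v^k\|$.*

**Proof.** Otherwise the inequality fails along a subsequence converging to some $\bar x$, and $c^T\bar x=\nu$. By (7), $\ell_k=(v^k)^T(e-X_k^{-1}\bar x)$. Along the subsequence, each entry of $e-X_k^{-1}\bar x$ equals $1$ or tends to $0$. So $\ell_k\le(\sqrt n+o(1))\|v^k\|$ there, a contradiction. □

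The next inequality is what permits every radius below one. It is proved in Appendix A.

**Lemma 3.2.** *Let $u\in\mathbb R^p$ with $u>0$ and $\|u\|<1$, and let $\zeta=\|u\|^2/\|u\|_1$. Then $\sum_i\varphi(u_i)\le(p+\frac34)\varphi(\zeta)$.*

We use it to show that the local Karmarkar potential $\sum_{i\in J}\log(\ell_k/x_i^k)$ decreases when the variables in $J$ are well separated from the others.

**Lemma 3.3.** *Let $J\subseteq\{1,\dots,n\}$, and suppose that some $z\in\mathcal P$ satisfies $c^Tz\le\nu$ and $z_J\ne0$. For every $R>0$ there is $R'>0$ such that, for all large $k$, the conditions*

$$x_i^k\le R\ell_k\quad(i\in J),\qquad x_i^k\ge R'\ell_k\quad(i\notin J)\tag{12}$$

*imply*

$$\sum_{i\in J}\log\frac{x_i^k}{x_i^{k+1}}\le\Big(|J|-\frac18\Big)\log\frac{\ell_k}{\ell_{k+1}}.\tag{13}$$

**Proof.** We may assume that the first condition in (12) holds infinitely often. Then the affine set $W=\{y\mid Ay=b,\ y_J=0,\ c^Ty=\nu\}$ contains an accumulation point of $\{x^k\}$, so it is nonempty.

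Let $\varepsilon>0$ be small. In this proof, the constants in $O(\varepsilon)$ depend only on $n$ and $\bar\beta$. Consider a large $k$ satisfying (12), and drop the index $k$. We may assume $t>0$. Let $I$ be the complement of $J$ and let $y$ be the projection of $x$ onto $W$. For a constant $H$ depending only on $A$, $c$ and $J$,

$$\|x-y\|\le H(\|x_J\|+\ell)\le H(nR+1)\ell.$$

Also, $|s_i|\le\|v\|/(R'\ell)$ for $i\in I$. By (7),

$$\ell=\sum_{i\in J}v_i+s_I^T(x-y)_I,\qquad 0\ge c^T(z-y)=s_J^Tz_J+s_I^T(z-y)_I.$$

Let $i_0$ minimize $s_i$ over $J$. The second relation gives $s_{i_0}\|z_J\|_1\le\|z-y\|_1\|v\|/(R'\ell)$. Since $y$ stays bounded and $x_{i_0}\le R\ell$, we can choose $R'$, independently of $k$, so that

$$\ell\le\sum_{i\in J}v_i+\varepsilon\|v\|,\qquad v_{i_0}\le\varepsilon\|v\|.\tag{14}$$

Let $w=Xs(x,c^k)$ and $\theta=\delta/\ell$. Then (13) reads $\sum_{i\in J}\varphi(tw_i)\le(|J|-\frac18)\varphi(\theta)$. For large $k$, Lemmas 2.2(a) and 3.1 give

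$$|w_i-v_i|\le R\ell\chi\|c^k-c\|\le\varepsilon\|v\|\qquad(i\in J).$$

Let $K=\{i\in J\setminus\{i_0\}\mid w_i>0\}$. Using (14) and (11), we obtain

$$\ell\le\|w_K\|_1+(n+1)\varepsilon\|v\|,\qquad \|w_K\|\le(1+n\varepsilon)\|v\|,\qquad \theta\ge(1-\varepsilon)\frac{t\|v\|^2}{\ell}.$$

Suppose $K\neq\emptyset$, and put $\zeta=t\|w_K\|^2/\|w_K\|_1\le\bar\beta$. The function $V\mapsto V^2/(\|w_K\|_1+(n+1)\varepsilon V)$ increases for $V>0$. Comparing its values at $\|v\|$ and at $\|w_K\|/(1+n\varepsilon)$ gives $\theta\ge(1-O(\varepsilon))\zeta$. Since $\varphi'\le1/(1-\bar\beta)$ on $[0,\bar\beta]$ and $\zeta\le\varphi(\zeta)$, it follows that $\varphi(\zeta)\le(1+O(\varepsilon))\varphi(\theta)$. Now apply Lemma 3.2 to $tw_K$. As $|K|\le|J|-1$,

$$\sum_{i\in K}\varphi(tw_i)\le\big(|J|-\tfrac14+O(\varepsilon)\big)\varphi(\theta).$$

This also holds if $K=\emptyset$.

Next, $tw_{i_0}\le2\varepsilon t\|v\|\le O(\varepsilon)\theta$ by Lemma 3.1. Together with $tw_{i_0}\le\bar\beta$, this gives $\varphi(tw_{i_0})\le O(\varepsilon)\varphi(\theta)$. The remaining indices of $J$ have $\varphi(tw_i)\le0$. Adding these bounds and fixing $\varepsilon$ small enough proves (13). □

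The perturbations may move variables in and out of the scale $\ell_k$, so no single set $J$ need satisfy (12) for all large $k$. We therefore maximize over $J$, with weights that force (12) at the maximizer.

**Theorem 3.4.** *Every accumulation point of an AS sequence with limiting cost $c$ minimizes $c^Tx$ over $\mathcal P$.*

**Proof.** Assume for contradiction that $c^Tz<\nu$ for some $z\in\mathcal P$. Moving $z$ slightly towards $x^0$, we may assume $z>0$. Then Lemma 3.3 applies to every nonempty $J$.

We first show that $\ell_k/x_i^k\to0$ for all $i$. Let $\eta=1-\bar\beta$ and let $R_1>0$ be arbitrary. Given $R_j$, choose $R_{j+1}$ so large that Lemma 3.3 holds with $R=R_j/\eta$ and $R'=\eta^2R_{j+1}/2$ for all $J$ with $|J|=j$. Define

$$\Phi_k(J)=\sum_{i\in J}\log\frac{\ell_k}{x_i^k}+\sum_{j=1}^{|J|}\log R_j,\qquad \Phi_k=\max_J\Phi_k(J),$$

where $\Phi_k(\emptyset)=0$. We claim that, for large $k$,

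$$\Phi_{k+1}\le\max\Big\{0,\ \Phi_k-\frac18\log\frac{\ell_k}{\ell_{k+1}}\Big\}.\tag{15}$$

Let $J$ attain $\Phi_{k+1}$. We may assume $j=|J|\ge1$, and then it suffices to prove (13) for $J$. Comparing $J$ with the sets obtained by deleting or adding one index gives

$$x_i^{k+1}\le R_j\ell_{k+1}\quad(i\in J),\qquad x_i^{k+1}\ge R_{j+1}\ell_{k+1}\quad(i\notin J).$$

Recall that $\eta x^k\le x^{k+1}\le2x^k$. If $\ell_{k+1}\ge\eta^2\ell_k$, then (12) holds with the above $R$ and $R'$, and (13) follows. If $\ell_{k+1}<\eta^2\ell_k$, then each term on the left of (13) is at most $\log(1/\eta)\le\frac12\log(\ell_k/\ell_{k+1})$, and (13) follows again. This proves (15).

Since $\ell_k\to0$, (15) forces $\Phi_k=0$ for all large $k$. Taking $J=\{i\}$ gives $x_i^k\ge R_1\ell_k$. As $R_1$ was arbitrary, $\ell_k/x_i^k\to0$.

Now put $\hat s^k=s(x^k,c^k)$ and $u^k=-t_kX_k\hat s^k$, so that $x_i^{k+1}=x_i^k(1+u_i^k)$. Let $\varepsilon_k=\chi\|c^k-c\|$. If $|\hat s_i^k|\le2\varepsilon_k$, then $|\hat s_i^ku_i^k|\le2\varepsilon_k$. Otherwise $|\hat s_i^k|\le2|s_i^k|$, and by (11),

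$$|\hat s_i^ku_i^k|\le4t_k\|v^k\|^2/x_i^k\le8\ell_k/x_i^k.$$

Hence $\hat s_i^ku_i^k\to0$ for all $i$.

The function $\psi(x)=\sum_i(z_i/x_i+\log x_i)$ is bounded below on $x>0$. Using $\log(1+u)\le u$, the identity $(1+u)^{-1}=1-u+u^2/(1+u)$ and (7), we get

$$\psi(x^{k+1})-\psi(x^k)\le t_k\Big[(z-x^k)^Tc^k+\eta^{-1}\sum_iz_i|\hat s_i^ku_i^k|\Big].$$

The bracket tends to $c^Tz-\nu<0$, and $\sum t_k=\infty$. So $\psi(x^k)\to-\infty$, a contradiction. □

### 3.2. Stationarity of the accumulation points of Algorithm 1

From now on $\{x^k\}$ is generated by Algorithm 1.

**Lemma 3.5.** *Suppose that $\nabla f(\bar x)\notin\operatorname{Range}(A^T)$ for all $\bar x\in\Omega$, and that for some scalars $\lambda_k>0$,*

$$c^k\equiv\lambda_k\big(\nabla f(x^k)+Q_k(x^{k+1}-x^k)\big)\to c\notin\operatorname{Range}(A^T).$$

*Then $\{x^k\}$ is an AS sequence with limiting cost $c$, where $t_k=1/(\lambda_k\mu_k)$ for large $k\in\mathcal S$ and $t_k=0$ for $k\notin\mathcal S$.*

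**Proof.** Relation (10) follows from (9). If $\sum t_k<\infty$, then $\sum\|X_k^{-1}(x^{k+1}-x^k)\|<\infty$ by Lemma 2.2(a). Then $x^k$ converges to a positive vector, contradicting Lemma 2.3. □

The first consequence needs neither Assumption 3 nor Assumption 4.

**Theorem 3.6.** *If $\{x^k\}$ converges, then its limit is stationary.*

**Proof.** Let $c$ be the gradient at the limit. If $c\in\operatorname{Range}(A^T)$, then (5) holds with $\bar s=0$. Otherwise apply Lemma 3.5 with $\lambda_k=1$, and then Theorem 3.4. □

The main result of this section is the following.

**Theorem 3.7.** *Suppose Assumptions 3 and 4 hold. Then every accumulation point of $\{x^k\}$ is stationary. If $f$ is pseudoconvex, every accumulation point solves (1).*

**Proof.** We have $f=f^\infty$ on $\Omega$. Suppose first that $\nabla f(\bar x)\in\operatorname{Range}(A^T)$ for some $\bar x\in\Omega$. If $f$ is pseudoconvex, then $\bar x$ solves (1), and so does every point of $\Omega$. If $f$ is pseudoconcave, then $\bar x$ maximizes $f$ over $\mathcal P$. In that case no iteration is successful, and $\Omega=\{\bar x\}$.

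We may therefore assume $\nabla f\notin\operatorname{Range}(A^T)$ on $\Omega$. Put $\xi(x)=\nabla f(x)/\|\nabla f(x)\|$. Let $\epsilon=1$ if $f$ is pseudoconcave and $\epsilon=-1$ otherwise. We claim that for $x,y\in\Omega$,

$$\epsilon\,\xi(x)^T(y-x)\ge0,\quad\text{with equality only if }\xi(y)=\xi(x).\tag{16}$$

Indeed, let $\epsilon\,\xi(y)^Th>0$. For small $\tau>0$ we have $\epsilon f(y+\tau h)>\epsilon f(y)=\epsilon f(x)$, and hence $\epsilon\,\xi(x)^T(y+\tau h-x)>0$. Letting $\tau\to0$ gives the inequality. In the case of equality, $\epsilon\,\xi(x)^Th>0$ for every such $h$, so the two unit vectors coincide.

Fix $\bar x\in\Omega$ and a subsequence $x^{k_i}\to\bar x$, and put $c=\xi(\bar x)$. We show that $\xi(x^k)\to c$. Define $c^k$ as in Lemma 3.5 with $\lambda_k=1/\|\nabla f(x^k)\|$, which is bounded for large $k$. By Proposition 2.1(b), $c^k-\xi(x^k)\to0$.

Let $\varepsilon>0$ be so small that $2L\varepsilon\le1$ and the closed ball of radius $2\varepsilon$ about $c$ misses $\operatorname{Range}(A^T)$. Call $k$ *far* if $\|\xi(x^k)-c\|\ge\varepsilon$. By (8) and (9), $c^Tx^{k+1}\le c^Tx^k$ for every large $k$ that is not far. Assume for contradiction that infinitely many indices are far.

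If $\epsilon=1$, let $l_i$ be the first far index after $k_i$. Then $c^Tx^{l_i}\le c^Tx^{k_i}$ for large $i$. An accumulation point $\hat x$ of $\{x^{l_i}\}$ therefore satisfies $c^T(\hat x-\bar x)\le0$ and $\xi(\hat x)\ne c$. This contradicts (16).

If $\epsilon=-1$, let $l_i$ be the last far index before $k_i$. Then $l_i\to\infty$ and $c^Tx^{l_i+1}\ge c^Tx^{k_i}$ for large $i$. Pass to a subsequence with $x^{l_i}\to\hat x$ and $x^{l_i+1}\to\tilde x$. Then $c^T(\tilde x-\bar x)\ge0$, so $\xi(\tilde x)=c$ by (16). Proposition 2.1(b) gives $\xi(\hat x)^T(\tilde x-\hat x)=0$, so $\xi(\hat x)=\xi(\tilde x)=c$ by (16). This is impossible because every $l_i$ is far.

Hence $\xi(x^k)\to c$ and $c^k\to c$. By Lemma 3.5 and Theorem 3.4, every point of $\Omega$ minimizes $c^Tx$ over $\mathcal P$. Its gradient is a positive multiple of $c$, so it is stationary. Finally, stationary points of a pseudoconvex function solve (1). □

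Assumption 4 cannot simply be omitted, even for a nondegenerate convex problem.

**Example 3.8.** Let $\mathcal P=\mathbb R^3_+$, $f(x)=8x_1-x_2+\sum_i\max\{x_i-2,0\}^3$ and $x^0=e$. Take $\alpha,\varepsilon>0$ with $2\alpha^2+\varepsilon^2=\bar\beta^2$ and $\varepsilon$ small. Let $\varepsilon_k=\varepsilon$ for even $k$ and $\varepsilon_k=-\varepsilon/(1+\varepsilon)$ for odd $k$. Put $u^k=(-\alpha,-\alpha,\varepsilon_k)^T$ and $x^{k+1}=x^k+X_ku^k$. With $b_k=\alpha/\varepsilon_k$ and $\mu_k=10(1-\alpha)^k/\alpha$, define

$$Q_k=\mu_kX_k^{-1}\begin{pmatrix}0&0&0.2b_k\\0&0&1.1b_k\\0.2b_k&1.1b_k&1.3b_k^2-1\end{pmatrix}X_k^{-1}.$$

These matrices are bounded. The matrix $X_kQ_kX_k+\mu_kI$ is positive definite and maps $u^k$ to $-X_k\nabla f(x^k)$. So $X_ku^k$ solves (2) with $\tilde\beta_k=\|u^k\|$. The ratio $r_k=1.4\alpha^2/(0.7\alpha^2+\|u^k\|^2)$ is close to $14/27$. Thus $\{x^k\}$ is a run of Algorithm 1 with $\beta_k\equiv\bar\beta$. No accumulation point is stationary, since $\partial f/\partial x_2=-1$ there.

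## 4. Additional results for concave objective functions

We now turn to second order conditions, convergence of the iterates and the nature of the limit. The following assumption holds throughout this section. It implies Assumptions 2, 3 and 4.

**Assumption 5.** $f$ is concave and $C^2$ on $U$. Either $Q_k=\nabla^2f(x^k)$ for all $k$ (*exact Hessians*), or $Q_k=0$ for all $k$.

Fix $\bar x\in\Omega$, put $c=\nabla f(\bar x)$, and define

$$g(x)=f^\infty+c^T(x-\bar x)-f(x),\qquad g_k=g(x^k).$$

The function $g$ is convex and nonnegative on $U$. The idea is that any departure from the AS step for the cost $c$ tends to increase $g$, whereas $g_k$ must tend to zero.

**Lemma 4.1.** *The set $\mathcal S$ is infinite, $\nabla f(x^k)\to c$, and $\{x^k\}$ is an AS sequence with limiting cost $c$, with $t_k=1/\mu_k$ for large $k\in\mathcal S$. In the notation of Subsection 3.1,*

$$0\le g_k=\ell_k-\Delta_k\le\ell_k,\qquad \|\nabla g(x^k)\|=O(\sqrt{g_k}).\tag{17}$$

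**Proof.** Suppose $\mathcal S$ is finite. Then $x^k=\bar x>0$ for large $k$, and $c\in\operatorname{Range}(A^T)$ by Lemma 2.3. Since $\pi_k>0$, exact Hessians are being used, and $\pi_k$ is a fixed positive multiple of $\tilde\beta_k^2$. By Taylor's theorem Proposition 2.1(c) applies, so $\mathcal S$ is infinite, a contradiction.

Hence $f^\infty<f(x^0)$. By concavity, $\nabla f\notin\operatorname{Range}(A^T)$ on $\Omega$. The proof of Theorem 3.7 then shows that $c^Tx$ is constant on $\Omega$. So $g$ vanishes on $\Omega$, and therefore so does $\nabla g$. Thus $\nabla f(x^k)\to c$, and by Proposition 2.1(b), Lemma 3.5 applies with $\lambda_k=1$.

The first part of (17) follows from the definitions. For the second, $\nabla g$ is Lipschitz near $\mathcal C$. So for a small fixed $\tau>0$,

$$0\le g(x^k-\tau\nabla g(x^k))\le g_k-\tfrac\tau2\|\nabla g(x^k)\|^2.\qquad\square$$

Write $|h|_k=(-h^TQ_kh)^{1/2}$, which is a seminorm. For large $k\in\mathcal S$, split the step as $d^k=a^k+p^k$, where $a^k=-t_kD(x^k)c$. Define

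$$\rho_k=\|X_k^{-1}p^k\|,\qquad \gamma_k=|p^k|_k,\qquad B_k=g_{k+1}-g_k-\nabla g(x^k)^Td^k,\qquad E_k=\mu_k\rho_k^2-\gamma_k^2+B_k.$$

Sums involving these quantities run over successful iterations only. By (4) and convexity, $\gamma_k^2\le\mu_k\rho_k^2$ and $E_k\ge B_k\ge0$. Lemma 2.2(b), Lemma 3.1 and (11) give, for $k\in\mathcal S$,

$$\|a^k\|=O(\delta_k),\qquad \|p^k\|=O(\rho_k),\qquad t_k=O(\delta_k/\ell_k^2),\qquad \delta_k\le\ell_k=O(\mu_k).\tag{18}$$

**Lemma 4.2.** *There is $C$ such that, for large $k\in\mathcal S$,*

$$E_k\le g_{k+1}-g_k+C(\sqrt{g_k}+\gamma_k)\delta_k.\tag{19}$$

*Moreover, $\sum_{j\ge k}E_j=O(\ell_k^{3/2})$.*

**Proof.** We have $c+\mu_kX_k^{-2}a^k\in\operatorname{Range}(A^T)$. Subtract this from (3), use $\nabla f=c-\nabla g$, and multiply by $p^k\in\operatorname{Null}(A)$. The result is

$$\nabla g(x^k)^Tp^k=\mu_k\rho_k^2-\gamma_k^2+(p^k)^TQ_ka^k.$$

Hence $g_{k+1}-g_k=E_k+\nabla g(x^k)^Ta^k+(p^k)^TQ_ka^k$. Now (19) follows from (17), (18) and $|(p^k)^TQ_ka^k|\le\gamma_k|a^k|_k$.

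By Proposition 2.1 and (17), $|d^k|_k^2\le2\pi_k\le8\ell_k$. So $\gamma_k\le|d^k|_k+|a^k|_k=O(\sqrt{\ell_k})$. Summing (19) and using $0\le g_j\le\ell_j\to0$ gives the last claim. □

**Lemma 4.3.** *Let $K\subseteq\mathcal S$ and $\alpha>0$. If $\sum_{j\in K,\,j\ge k}\mu_j\rho_j^2=O(\ell_k^{1+\alpha})$, then $\sum_{j\in K,\,j\ge k}\rho_j=O(\ell_k^{\alpha/2})$.*

**Proof.** For $i\ge0$ let $\lambda=2^{-i}\ell_k$, and consider the indices $j\in K$ with $j\ge k$ and $\lambda/2<\ell_j\le\lambda$. Over these indices $\sum\delta_j\le\lambda$, so $\sum t_j=O(1/\lambda)$ by (18). Also $\sum\mu_j\rho_j^2=O(\lambda^{1+\alpha})$. Since $t_j\mu_j=1$, the Cauchy–Schwarz inequality gives $\sum\rho_j=O(\lambda^{\alpha/2})$. Now sum over $i$. □

**Theorem 4.4.** *Suppose Assumption 5 holds with exact Hessians. Then every accumulation point of $\{x^k\}$ satisfies (5) and (6).*

**Proof.** Condition (5) holds by Theorem 3.7. Assume that $h^T\nabla^2f(\hat x)h<0$ for some $\hat x\in\Omega$ and $h\in T(\hat x)$. Since $X^{-1}h$ is bounded for $x>0$ near $\hat x$, (4) gives a ball $V$ about $\hat x$ and $\hat\mu>0$ such that $\mu_k\ge\hat\mu$ whenever $x^k\in V$. By (3) and Proposition 2.1(b),

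$$2\pi_k\ge\hat\mu\tilde\beta_k^2\quad\text{whenever }x^k\in V.\tag{20}$$

Let $K=\{k\in\mathcal S\mid x^k\in V\}$. This set is infinite, because $\mathcal S$ is infinite and $\hat x\in\Omega$. By (20), $\tilde\beta_k\to0$ and $d^k\to0$ along $K$. Taylor's theorem and (18) give, for $k\in K$,

$$B_k=\tfrac12|d^k|_k^2+o(\|d^k\|^2)\ge\tfrac14\gamma_k^2-o(\rho_k^2)-O(\delta_k^2).$$

Since $\gamma_k^2\le\mu_k\rho_k^2$ and $\mu_k\ge\hat\mu$, we get $E_k\ge\frac18\mu_k\rho_k^2-O(\delta_k^2)$ for large $k\in K$. Lemmas 4.2 and 4.3, with $\alpha=\frac12$, show that $\sum_{k\in K}\rho_k<\infty$. Hence $\sum_{k\in K}\|d^k\|<\infty$.

So the steps taken from points of $V$ have finite total length. As $\hat x$ is an accumulation point, this forces $x^k\to\hat x$. Then (20) holds for all large $k$, and by Taylor's theorem Proposition 2.1(c) applies. This contradicts $\tilde\beta_k\to0$ along $K$. □

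To prove that the iterates converge, we must prevent the model from reporting much more curvature than $f$ has along the step. Any one of the following conditions suffices.

**Assumption 6.** One of the following holds:

- (a) exact Hessians are used and $f$ is $C^4$ on $U$;
- (b) exact Hessians are used and $\operatorname{Null}(\nabla^2f(x))$ is the same for all $x\in\mathcal P$;
- (c) $Q_k=0$ for all $k$.

Case (b) is the setting of [12, Section 4] and includes all concave quadratic functions. The next lemma is proved in Appendix B.

**Lemma 4.5.** *Suppose Assumption 6 holds. For every $\Lambda>0$ there is $\kappa>0$ such that, for all large $k\in\mathcal S$,*

$$B_k\ge\min\big\{\kappa|d^k|_k^2,\ \Lambda|d^k|_k^3/\|d^k\|^2\big\}.$$

**Lemma 4.6.** *Suppose Assumption 6 holds. Then $g_k=O(\ell_k^2)$ and $\sum_{j\ge k}\rho_j=O(\sqrt{\ell_k})$.*

**Proof.** Consider large $k\in\mathcal S$ and drop the index. By (18), we may enlarge $C$ in (19) so that $C\ge1$, $|a|_k\le C\delta$ and $\delta\le C\mu$. We claim that there are $\kappa_1,C_1>0$ such that

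$$E-C\gamma\delta\ge\kappa_1\mu\rho\min\{\rho,\sqrt\mu\}-C_1\delta^2.\tag{21}$$

If $\gamma^2\le\frac12\mu\rho^2$, then $E\ge\frac14\mu\rho^2+\frac12\gamma^2$, and (21) follows from $C\gamma\delta\le\frac12\gamma^2+\frac12C^2\delta^2$. If $\gamma\le2C\delta$, then $E-C\gamma\delta\ge\mu\rho^2-6C^2\delta^2$.

In the remaining case, $\gamma^2>\frac12\mu\rho^2$ and $\gamma>2C\delta$. Then $|d|_k\ge\gamma/2$ and $\delta=O(\gamma)=O(\rho)$. So $\|d\|=O(\rho)$, and hence $\|d\|^2\le C_2\gamma^2/\mu$ for a constant $C_2$. Lemma 4.5 with $\Lambda=16C^2C_2$ gives

$$E\ge B\ge\min\{\tfrac14\kappa\gamma^2,\ 2C^2\gamma\mu\}.$$

Therefore

$$E-C\gamma\delta\ge\min\{\tfrac18\kappa\gamma^2-2C^2\delta^2/\kappa,\ C^2\gamma\mu\},$$

and (21) follows from $\gamma^2>\frac12\mu\rho^2$.

Let $\bar g_k=\max_{j\ge k}g_j$. Combining (19) with (21) and summing, we obtain for all large $k$

$$g_k+\kappa_1\sum_{j\ge k}\mu_j\rho_j\min\{\rho_j,\sqrt{\mu_j}\}\le C\sqrt{\bar g_k}\,\ell_k+C_1\ell_k^2.$$

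Applying this at an index attaining $\bar g_k$ gives $\bar g_k\le C\sqrt{\bar g_k}\,\ell_k+C_1\ell_k^2$. Thus $\bar g_k=O(\ell_k^2)$, and the sum above is $O(\ell_k^2)$.

In particular, if $\rho_k>\sqrt{\mu_k}$, then $\mu_k^{3/2}\rho_k=O(\ell_k^2)=O(\mu_k^2)$. So $\rho_k=O(\sqrt{\mu_k})$ in all cases, and consequently $\sum_{j\ge k}\mu_j\rho_j^2=O(\ell_k^2)$. Lemma 4.3 with $\alpha=1$ completes the proof. □

**Theorem 4.7.** *Suppose Assumptions 5 and 6 hold. Then $\{x^k\}$ converges to a strictly complementary stationary point $x^*$, and $\|x^k-x^*\|=O(\sqrt{\Delta_k})$.*

**Proof.** By (18) and Lemma 4.6, $\sum_{j\ge k}\|x^{j+1}-x^j\|=O(\sqrt{\ell_k})$. Also $\Delta_k=\ell_k-O(\ell_k^2)$. This proves convergence and the estimate. We have $\nabla f(x^*)=c$, and $x^*$ minimizes $c^Tx$ over $\mathcal P$ by Theorem 3.4.

Let $J=\{i\mid x_i^*=0\}$. For $i\in J$ and large $k$,

$$x_i^k\le\sum_{j\ge k}\big(\rho_jx_i^j+\|a^j\|\big)\le\tfrac12\max_{j\ge k}x_i^j+O(\ell_k).$$

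Applying this at an index attaining the maximum gives

$$\|x_J^k\|=O(\ell_k).\tag{22}$$

So (12) holds with a fixed $R$ and any given $R'$, for all large $k$.

Suppose some minimizer $z$ of $c^Tx$ over $\mathcal P$ had $z_J\ne0$. By Lemma 3.3, $\sum_{i\in J}\log(\ell_k/x_i^k)$ would eventually decrease by at least $\frac18\log(\ell_k/\ell_{k+1})$ at each iteration. It would then tend to $-\infty$, contradicting (22). Hence every minimizer vanishes on $J$.

By the Goldman–Tucker theorem [9], the solvable linear program $\min\{c^Tx\mid x\in\mathcal P\}$ has a primal solution $z$ and a dual solution $(y^*,s^*)$ with $z+s^*>0$. Since $z_J=0$, we have $s_J^*>0$. Thus $(y^*,s^*)$ satisfies (5) at $x^*$, and $x^*+s^*>0$. □

**Theorem 4.8.** *Suppose Assumptions 5 and 6 hold. Then $\inf_k\beta_k>0$, and there is $\theta<1$ such that $\Delta_{k+1}\le\theta\Delta_k$ for all large $k\in\mathcal S$. The sequences $\{f(x^k)\}$ and $\{x^k\}$ converge R-linearly.*

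**Proof.** Consider any large $k$, successful or not. By (7) and (8), $\|X_ks(x^k,\nabla f(x^k))\|\ge\frac12\|v^k\|$. Since $q_k(d)\le\nabla f(x^k)^Td$, Lemma 3.1 gives

$$\pi_k\ge\tilde\beta_k\|X_ks(x^k,\nabla f(x^k))\|\ge\tilde\beta_k\ell_k/(4n).\tag{23}$$

We next show that $|d^k|_k^2=O(\tilde\beta_k^2\ell_k)$. This is trivial under Assumption 6(c). Otherwise, let $h^k$ be the orthogonal projection of $d^k$ onto $T(x^*)$. Then $\|h^k\|=O(\tilde\beta_k)$, and by (22),

$$\|d^k-h^k\|=O(\|d_J^k\|)=O(\tilde\beta_k\ell_k).$$

So it suffices to bound $|h^k|_k^2$. By Theorem 4.4 and concavity,

$$\nabla^2f(x^*)h=0\qquad\forall h\in T(x^*).\tag{24}$$

Under Assumption 6(b), this gives $|h^k|_k=0$. Under Assumption 6(a), for $h\in T(x^*)$ the $C^2$ function $x\mapsto-h^T\nabla^2f(x)h$ is nonnegative on $U$ and vanishes at $x^*$. Its gradient therefore vanishes at $x^*$, and its second derivatives on $\mathcal C$ are bounded by a constant times $\|h\|^2$. Hence

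$$|h^k|_k^2=O(\|h^k\|^2\|x^k-x^*\|^2)=O(\tilde\beta_k^2\ell_k).$$

By concavity, $f(x^k)-f(x^k+d^k)\ge\pi_k-\frac12|d^k|_k^2$. With (23), this yields $r_k\ge1-O(\tilde\beta_k)$. By Proposition 2.1(c), the radii are bounded away from zero and the number of consecutive unsuccessful iterations is bounded.

For large $k\in\mathcal S$, (23) and (17) give $\Delta_k-\Delta_{k+1}\ge\tilde\beta_k\Delta_k/(16n)$. This proves the claims about $\Delta_k$ and $f(x^k)$. The claim about $x^k$ follows from Theorem 4.7. □

**Theorem 4.9.** *Suppose Assumptions 5 and 6(b) hold. Then $x^*$ is a local minimizer of (1).*

**Proof.** By (24) and Assumption 6(b), $\nabla^2g(x)h=0$ for all $x\in\mathcal P$ and $h\in T(x^*)$. Since $g$ and $\nabla g$ vanish at $x^*$, they vanish on the face $F=\{x\in\mathcal P\mid x_J=0\}$.

Let $x\in\mathcal P$ be near $x^*$, and let $y$ be its projection onto $x^*+T(x^*)$. Then $y\in F$, and $\|x-y\|$ is at most a constant times $\|x_J\|$. Hence $g(x)\le C_3\|x_J\|^2$ for a constant $C_3$. With $s^*$ from the proof of Theorem 4.7,

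$$f(x)-f(x^*)=(s_J^*)^Tx_J-g(x)\ge(s_J^*)^Tx_J-C_3\|x_J\|^2.$$

Since $s_J^*>0$ and $x_J\ge0$, the right side is nonnegative for $x$ close to $x^*$. □

Theorem 4.9 does not extend to cases (a) and (c). For $f(x)=x_1-(x_2-1)^4$, with the constraint $x_2+x_3=2$ and $x^0=e$, the iterates converge to $(0,1,1)$, which is not a local minimizer.

Finally, let $f$ be convex and $C^2$ on $\mathbb R^n$, with exact Hessians and the null space condition. Then [12, Theorem 4.12] gives convergence of the iterates without nondegeneracy, and the limit is optimal by Theorem 3.7. Together with Theorems 4.4 and 4.7, this removes nondegeneracy from [12, Theorem 4.13] in both of its cases.

## Appendix A

This appendix proves Lemma 3.2. The result is trivial if all $u_i$ are equal, so we assume they are not. We begin with the classical reduction to a vector with two distinct entries.

Let $q=p-1$, let $\bar u$ be the mean of the $u_i$, and let $V=\sum_i(u_i-\bar u)^2$. Put

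$$a=\bar u+\sqrt{qV/p},\qquad w=\bar u-\sqrt{V/(pq)}.$$

The vector $(a,w,\dots,w)\in\mathbb R^p$ has the same sum and the same norm as $u$, so $a<1$. Since $u>0$, we have $V<pq\bar u^2$, so $w>0$. The Cauchy–Schwarz inequality gives $(u_i-\bar u)^2\le qV/p$, so $u_i\le a$ for all $i$.

Let $P$ be the quadratic polynomial that agrees with $\varphi$ at $a$, and to first order at $w$. Since $\varphi'''>0$, the interpolation error formula gives $\varphi\le P$ on $[0,a]$. Hence

$$\sum_i\varphi(u_i)\le\sum_iP(u_i)=P(a)+qP(w)=\varphi(a)+q\varphi(w).$$

It remains to show that $(1-a)(1-w)^q\ge(1-\zeta)^{p+3/4}$.

We have $w<\zeta<a$ and $a(a-\zeta)=qw(\zeta-w)$. Let $\lambda=(a-\zeta)/(1-\zeta)\in(0,1)$. Bernoulli's inequality gives

$$\frac{(1-a)(1-w)^q}{(1-\zeta)^p}\ge(1-\lambda)\Big(1+\frac{a\lambda}{w}\Big)=1-\lambda+\lambda\Gamma,\qquad \Gamma\equiv\frac{a(1-a)}{w(1-\zeta)}.$$

So it suffices to prove $\Gamma\ge(1-\zeta)^{3/4}$. Eliminating $q$ from $a^2+qw^2\le1$ gives $w(1-a\zeta)\le\zeta(1-a^2)$. Since $1-a\zeta\ge1-\zeta$, it follows that

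$$\Gamma\ge\frac{a}{\zeta(1+a)}.$$

There are three cases.

- If $a\le\frac12$, then $\Gamma\ge a(1-a)/(\zeta(1-\zeta))\ge1$.
- If $a>\frac12$ and $\zeta\le\frac13$, then $\Gamma\ge1/(3\zeta)\ge1$.
- If $\zeta>\frac13$, then $\Gamma\ge1/(1+\zeta)\ge(1-\zeta)^{3/4}$. Indeed, $(1+\zeta)^4(1-\zeta)^3$ decreases on $[\frac13,1]$ and equals $2048/2187$ at $\frac13$. □

## Appendix B

This appendix proves Lemma 4.5. There is nothing to prove if $|d^k|_k=0$, which covers Assumption 6(c). Otherwise let $l=\|d^k\|$ and $h=d^k/l$, and define

$$w(\tau)=-h^T\nabla^2f(x^k+\tau h)h\ge0\quad(0\le\tau\le l),\qquad \omega=w(0)=|d^k|_k^2/l^2.$$

Then $B_k=\int_0^l(l-\tau)w(\tau)\,d\tau$.

Under Assumption 6(b), the forms $-\nabla^2f(x)$, $x\in\mathcal C$, are positive definite on the orthogonal complement of their common null space. By compactness they are uniformly comparable, as in [12, Lemma 4.2]. So $w(\tau)\ge2\kappa\omega$ for some $\kappa>0$ independent of $k$, and $B_k\ge\kappa|d^k|_k^2$.

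Under Assumption 6(a), the argument is in the spirit of Glaeser's inequality for nonnegative $C^2$ functions. Let $P$ be the second order Taylor polynomial of $w$ at $0$. The fourth derivatives of $f$ are uniformly continuous on $\mathcal C$. Hence there is a nondecreasing function $\vartheta$, independent of $k$, with $\vartheta(r)\to0$ as $r\to0$, such that $|w-P|\le\vartheta(r)r^2$ on $[0,r]$ whenever $r\le l$. Simpson's rule is exact for $P$, and $w\ge0$. Therefore

$$\int_0^rw\ge\frac r6\big(\omega+4P(r/2)+P(r)\big)-\vartheta(r)r^3\ge\frac{r\omega}6-2\vartheta(r)r^3.$$

Choose $r_0>0$ with $(24\Lambda)^2\vartheta(r_0)\le\frac1{24}$, and let $r=\min\{l/2,\ r_0,\ 24\Lambda\sqrt\omega\}$. Then $2\vartheta(r)r^2\le\omega/12$, so

$$B_k\ge\frac l2\int_0^rw\ge\frac{lr\omega}{24}.$$

If $r=24\Lambda\sqrt\omega$, the right side equals $\Lambda|d^k|_k^3/l^2$. Otherwise $r\ge l\min\{\frac12,\ r_0/\operatorname{diam}\mathcal C\}$, and $B_k\ge\kappa|d^k|_k^2$ with $\kappa=\frac1{24}\min\{\frac12,\ r_0/\operatorname{diam}\mathcal C\}$. □
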